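# Monte Carlo maximization of likelihood: Lower bounds on steps and samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maximum likelihood estimation in finite exponential families that are accessed only through exact simulation, in the worst case over all dimensions. Let $B$ bound the diameter of the sufficient statistic times the distance from the starting point to the estimator. We show that the least number of steps needed to maximize the log-likelihood within $\varepsilon$, with $k$ samples per step, is $1+B^2/(k\varepsilon^2)+(B/\log 2k)^{2/3}$ up to powers of $\log(B/\varepsilon)$. We then consider the Geyer–Thompson algorithm with constant radius and sample size, at accuracy $\varepsilon=1$. With the best radius it needs $B^2/\sqrt k+B$ steps, up to powers of $\log(kB)$, once $k$ exceeds a multiple of $\log B$. Below a smaller multiple of $\log B$, every radius may need exponentially many steps in $\sqrt B$.

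**Keywords** Gibbs distributions, importance sampling, maximum likelihood estimator, oracle complexity, stochastic approximation

## 1 Introduction

This paper is concerned with the amount of simulation needed to fit a model

$$\pi_\theta(x)=\frac{1}{Z_\theta}e^{-\langle\theta,H(x)\rangle},\qquad x\in\Omega,\quad\theta\in\mathbb R^d,$$

when the finite set $\Omega$ is too large for $Z_\theta$ to be computed. Given an observation $x_0$, one looks for the maximizer $\theta^*$ of $f(\theta)=\log\pi_\theta(x_0)$. The algorithm of Geyer and Thompson [8] draws $k$ samples at the current parameter, estimates $f$ by importance sampling, maximizes the estimate in a ball of radius $a$, and repeats.

Younes [17] analyzed this recursion by controlling the estimated gradient uniformly on each ball. Normalize the diameter of $H(\Omega)$ to one, and let $B$ bound the initial distance to $\theta^*$. For an error $\varepsilon$ on $f$, the evaluation in section 6 of [17] leads to about $B$ steps of about $dB^2/\varepsilon^2$ samples each. That section asks which choice of radii and sample sizes is cheapest, and optimizes an upper bound over the constant choices.

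We determine how far both numbers can be reduced when the dimension is unrestricted. They measure different resources, since the samples of one step can be drawn in parallel while the steps cannot.

Our first result covers every method that sees the model only through samples. Such a method needs at least a constant times $B^2/\varepsilon^2$ samples. With $k$ samples per step, it also needs at least a constant times $(B/\log(kB/\varepsilon))^{2/3}$ steps, even if each sample is drawn at a different and arbitrarily large parameter. An extrapolated form of the Geyer–Thompson algorithm meets both bounds at once, the second up to logarithms.

Our second result concerns the constant strategies of [17], for $\varepsilon=1$. About $\log B$ samples per step are necessary and sufficient to approach the maximum in polynomial time. Beyond this threshold, the number of steps decreases only like $1/\sqrt k$, and it stops decreasing at about $B$. Consequently the cost $B^3$ found in [17] is optimal, apart from $d$ and logarithms, among constant strategies that make about $B$ steps. Constant strategies can reach a cost of about $B^2$, but only by making about $B^2$ steps.

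The closest earlier work comes from convex optimization. Carmon et al. [3] found the exponent $2/3$ for an oracle that minimizes a convex function on a ball. Their lower bound, following Nemirovski [15], applies to oracles that reveal the function near the queried point. It does not cover simulation, since a sample may reveal a state that only matters far from that point. We use a chain of hidden vectors, as in Nesterov's classical example [16], and conceal it among states having the same law as its links.

Our accelerated algorithm adapts the scheme of Monteiro and Svaiter [14], with the damping of [2]. Importance sampling inside accelerated ball methods appears in [1, 4, 5], for other problems. For likelihood maximization, gradient descent with simulated gradients is analyzed in [6], and accelerated stochastic approximation [13] gives $O(B^2/(k\varepsilon^2)+B/\sqrt\varepsilon)$ steps. Sample and parallel complexities of estimating one-parameter partition functions are studied in [10, 11]. That normalized stochastic gradient steps require a minimal batch size was observed in [12].

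Section 2 fixes the notation. The general lower bound is proved in section 3 and matched in section 4. Section 5 treats constant strategies, and section 6 compares the results. Samples are exact and independent, except in section 7.

## 2 Algorithms

As in [17], we assume that $f$ is strictly concave and attains its maximum. Let $\mathcal P(B)$ be the class of problems $(\Omega,H,x_0,\theta_0)$, of any dimension, such that $H(\Omega)$ has Euclidean diameter at most $1$ and $|\theta^*-\theta_0|\le B$. After rescaling, this covers all problems for which the product of these two quantities is at most $B$. Throughout, $0<\varepsilon\le1$ and $B$ exceeds a large universal constant. The letters $c,C$ denote positive universal constants.

It is convenient to minimize. Set $h=H(x_0)-H$ and

$$F(\theta)=-f(\theta)=\log\sum_{x\in\Omega}e^{\langle\theta,h(x)\rangle},\qquad\Delta(\theta)=F(\theta)-F(\theta^*).$$

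Then $|h|\le1$ and $F'(\theta)=E_\theta h$, so that $\Delta(\theta_0)\le B$.

Given samples $X_1,\dots,X_k$ of $\pi_\psi$, the difference $F(\theta)-F(\psi)$ is estimated by the convex function

$$\hat F_\psi(\theta)=\log\frac1k\sum_{i=1}^ke^{\langle\theta-\psi,h(X_i)\rangle}.$$

Its gradient is a convex combination of the $h(X_i)$. The *constant strategy* $(a,k)$ is the recursion

$$\theta_{t+1}\in\operatorname{argmin}\{\hat F_{\theta_t}(\theta):|\theta-\theta_t|\le a\},\tag{1}$$

with $k$ new samples at each step. If $\hat g_t=\hat F'_{\theta_t}(\theta_{t+1})$ is not zero, the optimality condition reads

$$\theta_{t+1}=\theta_t-a\,\hat g_t/|\hat g_t|.\tag{2}$$

More generally, an *$(n,k)$-method* is given $d$, $\theta_0$, $H(x_0)$, $B$ and $\varepsilon$. At each of $n$ steps, it selects $k$ parameters, depending on the previous steps and on its own randomness. For each selected $\psi$, it receives $H(X)$, where $X$ is a new sample of $\pi_\psi$. It has no other access to the model, and finally returns a point $\hat\theta$. Its cost is $nk$.

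Let $N(B,\varepsilon,k)$ be the least $n$ for which some $(n,k)$-method satisfies $P(\Delta(\hat\theta)\le\varepsilon)\ge2/3$ on all of $\mathcal P(B)$. We also write

$$\Phi(\rho,L)=\min\{\rho^2,(\rho L)^{2/3}\}.$$

## 3 Lower bounds for arbitrary methods

**Theorem 1** *For all $k\ge1$,*

$$N(B,\varepsilon,k)\ge c\left[\frac{B^2}{k\varepsilon^2}+\Phi\left(\frac{B}{\log(kB/\varepsilon)},\ \log\frac e\varepsilon\right)\right].$$

*The bound is realized by problems of dimension $O(B^2/\varepsilon)$.*

It suffices to treat the two terms separately. In both examples, $\theta_0=0$. The first term follows from a standard testing argument, and the second is the main point.

### 3.1 The number of samples

Choose $\beta\in[9\sqrt\varepsilon,10\sqrt\varepsilon]$ with $e^{2\beta}$ rational, and $\mu\ge1$ such that $\mu e^{\pm\beta}$ are integers. Let $d=\lfloor B^2/(4\beta^2)\rfloor$, and let $\sigma$ be uniform on $\{\pm1\}^d$. Besides $x_0$, with $H(x_0)=0$, take $\mu e^{\beta u\sigma_j}$ states with $h=ue_j/2$, for each $j\le d$ and $u=\pm1$. Then

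$$e^{F(\theta)}=1+2\mu\sum_{j=1}^d\cosh(\theta_j/2+\beta\sigma_j).$$

Thus $\theta^*=-2\beta\sigma$, and the problem belongs to $\mathcal P(B)$.

If $\theta_j\sigma_j\ge0$ for at least $d/10$ indices, then

$$\Delta(\theta)\ge\log(1+\beta^2/40)\ge\log(1+2\varepsilon)>\varepsilon.$$

A successful method therefore recovers $\sigma$ with at most $d/10$ errors. By Hoeffding's inequality, a guess independent of $\sigma$ does so with probability at most $e^{-0.32d}$.

At any parameter, compare the law of a sample with the law obtained when all the multiplicities are replaced by $\mu$. The logarithm of their ratio has oscillation at most $2\beta$, so their relative entropy is at most $\beta^2/2$. By the chain rule, the mutual information between $\sigma$ and all the observations is at most $nk\beta^2/2$. Fano's inequality, in its version for approximate recovery [7], gives

$$\frac23\le\frac{nk\beta^2/2+\log2}{0.32\,d}.$$

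Hence $nk\ge cB^2/\varepsilon^2$. In particular, $N\ge1$.

### 3.2 A planted path

Put

$$K=\frac{100kB}{\varepsilon},\qquad U=\frac{(B/\log K)^2}{2\cdot10^5}.$$

Since $N\ge1$, we may assume that $U\ge8$. Define

$$m=\min\{\lfloor1+\log_4(1/\varepsilon)\rfloor,\lfloor U/8\rfloor\},\qquad T=\lfloor(U/m)^{1/3}\rfloor\ge2.$$

We shall prove that $N\ge mT$. This is enough, because $mT\ge m^{2/3}U^{1/3}/2$.

Let $M=(m+1)T$, $q=1-1/T$ and $d=\lceil B^2/\varepsilon\rceil$. Let $w$ be the power of $1/2$ in $(K^{-17}/2,K^{-17}]$. These choices give

$$mT^3\le U,\quad4^{-m}\ge\frac\varepsilon4,\quad\frac14\le q^T\le\frac1e,\quad T\le B,\quad M\le B^2,\quad\log\frac1w\le18\log K\le B.$$

In particular, $4^dw$ is an integer.

Let $v_1,\dots,v_M$ be independent and uniform on $Q=\{\pm d^{-1/2}\}^d$, and set

$$z_j=v_j-qv_{j+1}\quad(j<M),\qquad z_M=v_M.$$

Let $p$ be the probability vector on $\{0,\dots,M\}$ with $p_0=1/2$ and $p_j=p_1q^{j-1}$ for $j\ge1$. Then $p_1\ge1/(2T)$, and telescoping gives

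$$\sum_{j=1}^Mp_jz_j=p_1v_1.\tag{3}$$

The space $\Omega$ consists of:

- the class $0$, with one state for each $(v,v')\in Q^2$, on which $-H=v-qv'$;
- the classes $j=1,\dots,M$, each with $4^dw$ states, on which $-H=z_j$;
- the observation $x_0$, with $-H(x_0)=p_1v_1$.

The diameter of $H(\Omega)$ is at most $4$. After rescaling, the problem therefore lies in $\mathcal P(B)$ if $|\theta^*|\le B/4$.

The average of $e^{-\langle\theta,H\rangle}$ over the class $0$ is

$$Y(\theta)=\prod_{i=1}^d\cosh(\theta_i/\sqrt d)\cosh(q\theta_i/\sqrt d),\qquad1+\frac{|\theta|^2}{2d}\le Y(\theta)\le e^{|\theta|^2/d}.$$

Let $S=Y+w\sum_je^{\langle\theta,z_j\rangle}$. Conditionally on $X\ne x_0$, the classes have probabilities $P_0=Y/S$ and $P_j=we^{\langle\theta,z_j\rangle}/S$. Write $D(\theta)=\sum_{j=0}^Mp_j\log(p_j/P_j(\theta))\ge0$.

**Lemma 1** *With probability at least $0.99$ over $v_1,\dots,v_M$, one has $|\theta^*|\le B/4$ and $\Delta(\theta)\ge(D(\theta)-\varepsilon)/2$ for all $\theta$.*

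*Proof:* We have $F=\log(1+4^de^G)$, with $G=\log S-p_1\langle\theta,v_1\rangle$. By (3),

$$G=D+\tfrac12\log Y+G_0,\qquad G_0=\tfrac12\log w-\sum_{j=0}^Mp_j\log p_j.\tag{4}$$

So $F$ tends to infinity with $|\theta|$. It is strictly convex, because the values of $H$ on the class $0$ affinely span $\mathbb R^d$.

Let $W$ be the Gram matrix of the $v_j$. For the Hilbert–Schmidt norm, $E\|W-I\|^2\le M^2/d$. Moreover, $M^2\le2(m+1)U\le4U/\varepsilon$. By Markov's inequality, $W\ge I/2$ with probability at least $0.99$. We work on this event.

For $j\ge1$, we have $1\ge2p_j\ge q^M/T\ge\varepsilon/(16B)\ge w$. Thus $\beta_j=\log(2p_j/w)$ lies in $[0,18\log K]$. Let $\theta^\circ$ be the solution of least norm of the equations $\langle\theta,z_j\rangle=\beta_j$. The numbers $y_j=\langle\theta^\circ,v_j\rangle$ satisfy $y_M=\beta_M$ and $y_j=\beta_j+qy_{j+1}$. Hence $0\le y_j\le18T\log K$, and

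$$|\theta^\circ|^2=\langle y,W^{-1}y\rangle\le2M(18T\log K)^2\le1296\,U\log^2K\le B^2/128.$$

Put $\delta=|\theta^\circ|^2/d\le\varepsilon/128$. At $\theta^\circ$, we have $S=Y+1$ and, by (3), $p_1\langle\theta^\circ,v_1\rangle=\log2-G_0$. Therefore

$$G(\theta^*)-G_0\le G(\theta^\circ)-G_0=\log\frac{Y(\theta^\circ)+1}{2}\le\delta.\tag{5}$$

With (4), this gives $Y(\theta^*)\le e^{2\delta}\le1+4\delta$. Thus $|\theta^*|^2\le8d\delta\le B^2/16$.

Finally, $4^de^{G_0}\ge1$, so the derivative of $t\mapsto\log(1+4^de^t)$ is at least $1/2$ on $[G_0,\infty)$. Hence $\Delta(\theta)\ge(G(\theta)-G(\theta^*))/2$, and we conclude by (4) and (5). $\square$

### 3.3 End of the proof of theorem 1

The construction has the following property. If a random parameter $\psi$ is independent of $(v_j,\dots,v_M)$, then

$$E\,P_j(\psi)\le w\,E\big[e^{\langle\psi,z_j\rangle}/Y(\psi)\big]\le w.\tag{6}$$

Indeed, for $j<M$, the conditional expectation of $e^{\langle\psi,z_j\rangle}$ given $\psi$ is exactly $Y(\psi)$. For $j=M$, it is at most $Y(\psi)$. No bound on $|\psi|$ is needed.

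Take an $(n,k)$-method with $n<mT$. Consider the modified experiment in which, at step $t$, every sample is conditioned to avoid the classes $j>t$. The conditioned laws depend only on $v_1,\dots,v_{t+1}$, and the initial data depend only on $v_1$. By induction, the parameters selected at step $t$ are independent of $(v_{t+1},\dots,v_M)$.

Couple the true and the modified experiments until the true one first draws a forbidden class. By (6), applied to the parameters of the modified experiment, they differ with probability at most $nkMw\le0.01$.

Let $J=\{mT+1,\dots,M\}$, and write $p_J$ and $P_J$ for the sums over $J$. The output $\hat\theta$ of the modified experiment is independent of $(v_j)_{j\in J}$. By (6) and Markov's inequality, with probability at least $0.99$,

$$P_J(\hat\theta)\le100\,Tw\le\varepsilon K^{-16}.$$

On the other hand, $p_J\ge\frac12q^{mT}(1-q^T)\ge\varepsilon/16$. Grouping the classes into $J$ and its complement, and using $K\ge100$, we get

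$$D(\hat\theta)\ge p_J\Big(\log\frac{p_J}{P_J(\hat\theta)}-1\Big)\ge4\varepsilon.$$

On the event of lemma 1, this implies $\Delta(\hat\theta)>\varepsilon$.

So the probability that the event of lemma 1 holds and the true experiment succeeds is at most $0.02$. Since that event has probability at least $0.99$, there is a problem in $\mathcal P(B)$ on which the method succeeds with probability less than $0.03$. $\square$

## 4 An algorithm attaining the bounds

**Theorem 2** *For all $k\ge1$ and $a>0$,*

$$N(B,\varepsilon,k)\le C\left[1+\frac{e^{4a}B^2}{k\varepsilon^2}+\Phi\left(\frac Ba,\ \log\frac{eB}\varepsilon\right)\right].$$

*This is achieved by a method that simulates at a single parameter in each step.*

### 4.1 A deviation inequality

We need a uniform bound that does not involve $d$.

**Lemma 2** *Let $\xi=\sup\{|\hat F'_\psi(\theta)-F'(\theta)|:|\theta-\psi|\le a\}$. Then $E\xi^2\le4e^{4a}/k$.*

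*Proof:* Let $u=\theta-\psi$, $R=E_\psi e^{\langle u,h\rangle}\ge e^{-a}$ and $V=E_\psi[he^{\langle u,h\rangle}]$. Denote their empirical versions by $\hat R$ and $\hat V$. Then

$$\hat F_\psi'-F'=\frac{\hat V-V}{R}-\hat F'_\psi\,\frac{\hat R-R}{R},\qquad|\hat F'_\psi|\le1.$$

Let $\mu_j$ be the Hilbert–Schmidt norm of the difference between the empirical and the true mean of $h^{\otimes j}$. By independence, $E\mu_j^2\le1/k$. Expanding the exponentials gives

$$\xi\le e^a\sum_{j\ge0}\frac{a^j}{j!}(\mu_{j+1}+\mu_j),$$

and Minkowski's inequality concludes. $\square$

### 4.2 Proof of theorem 2

Write $\rho=B/a$, $L=\log(eB/\varepsilon)$ and $\Phi=\Phi(\rho,L)$. Let $\kappa=(L/\rho^2)^{1/3}$ if $\rho^2\ge L$, and $\kappa=\infty$ otherwise. Set

$$n=\left\lceil3+60\Phi+\frac{32000\,e^{4a}B^2}{k\varepsilon^2}\right\rceil,\qquad A_*=\frac{20B^2}{\varepsilon},\qquad\bar\alpha=\frac{4A_*}n.$$

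Start from $\theta=\phi=\theta_0$ and $A=B$. Repeat the following operations until $A\ge A_*$, at most $n$ times, and return $\theta$.

1. Put $\alpha=\min(\kappa A,\bar\alpha)$, $\tau=\alpha/(A+\alpha)$, $\eta=\alpha\tau$ and $\psi=(1-\tau)\theta+\tau\phi$.
2. Draw $k$ samples of $\pi_\psi$. Let $z$ minimize $\hat F_\psi(z)+|z-\psi|^2/(2\eta)$ over $|z-\psi|\le a$, and put $\hat g=\hat F'_\psi(z)$. By optimality, $\psi-z=\gamma\eta\hat g$ for some $\gamma\in(0,1]$, with $\gamma=1$ if $|z-\psi|<a$.
3. Draw $k$ samples of $\pi_z$, and let $\bar h$ be the average of $h$ over them.
4. Update
$$A_+=A+\gamma\alpha,\qquad\theta_+=\frac{(1-\gamma)A\theta+\gamma(A+\alpha)z}{A_+},\qquad\phi_+=\phi-\gamma\alpha\bar h.$$

The point $z$ is a Geyer–Thompson update of $\psi$, with radius $|z-\psi|$. The method makes at most $2n$ steps.

Consider $\Psi=A\Delta(\theta)+|\phi-\theta^*|^2/2$, which is initially at most $3B^2/2$. Let $g=F'(z)$. By convexity, and since $(A+\alpha)\psi=A\theta+\alpha\phi$,

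$$\begin{aligned}A_+\Delta(\theta_+)-A\Delta(\theta)&\le\gamma\big[(A+\alpha)\Delta(z)-A\Delta(\theta)\big]\\&\le\gamma(A+\alpha)\langle g,z-\psi\rangle+\gamma\alpha\langle g,\phi-\theta^*\rangle\\&=-\gamma^2\alpha^2\langle g,\hat g\rangle+\gamma\alpha\langle g,\phi-\theta^*\rangle.\end{aligned}$$

Given everything before operation 3, $\bar h$ has mean $g$ and $E|\bar h|^2\le|g|^2+1/k$. The conditional expectation of $\Psi_+-\Psi$ is therefore at most

$$\frac{\gamma^2\alpha^2}2\Big(|g-\hat g|^2-|\hat g|^2+\frac1k\Big)\le\frac{\bar\alpha^2}2\Big(\xi^2+\frac1k\Big)-\frac{|z-\psi|^2}{2\tau^2}.$$

Summing over the iterations and using lemma 2, we obtain

$$E\Big[\Psi_{\rm final}+\sum\frac{|z-\psi|^2}{2\tau^2}\Big]\le\frac{3B^2}2+\frac{5n\bar\alpha^2e^{4a}}{2k}\le2B^2.$$

With probability at least $0.9$, the quantity in brackets is at most $20B^2$. On this event, we count three kinds of iterations.

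- If $\gamma<1$, then $|z-\psi|=a$. Since $\tau\le\min(\kappa,1)$, this happens at most $40\rho^2\min(\kappa,1)^2=40\Phi$ times.
- If $\gamma=1$ and $\alpha=\bar\alpha$, then $A$ increases by $\bar\alpha$. This happens at most $1+n/4$ times.
- If $\gamma=1$ and $\alpha<\bar\alpha$, then $\kappa\le1$ and $A$ is multiplied by $1+\kappa$. Since $\log(A_*/B)\le3L$, this happens at most $1+5L/\kappa=1+5\Phi$ times.

The total is less than $n$. So the method stops with $A\ge A_*$, and $\Delta(\theta)\le20B^2/A_*=\varepsilon$. $\square$

## 5 Hitting times under a constant strategy

We return to the recursion (1). As in [17], we ask when it enters a neighborhood of $\theta^*$. Let

$$\nu=\min\{t\ge0:\Delta(\theta_t)\le1\}.$$

**Theorem 3** *Each of the following conclusions holds with probability at least $0.9$.*

*(i) If $a=1/10$ and $k\ge1000\log B$, then, for any problem in $\mathcal P(B)$,*
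$$\nu\le C\big(B^2/\sqrt k+B\sqrt{\log B}\big).$$

*(ii) For any $a>0$ and $k\ge1$, there is a problem in $\mathcal P(B)$ for which*
$$\nu\ge\frac{B^2/\sqrt k+B}{400\log(kB)}.$$

*(iii) For any $a>0$ and $k\le(\log B)/20$, there is a problem in $\mathcal P(B)$ for which $\nu\ge e^{\sqrt B/20}$.*

### 5.1 Proof of the upper bound

With so few samples, the estimated gradient may be almost orthogonal to the true one. We only control the direction of the step relative to $\theta^*$, through the identity

$$\langle h(x),\theta-\theta^*\rangle=\Delta(\theta)+\log\frac{\pi_\theta(x)}{\pi_{\theta^*}(x)}.\tag{7}$$

Let $R=\log^+(\pi_{\theta^*}/\pi_\theta)$. Since $\log^+u\le u/e$, we have $E_\theta R\le1/e$. Markov's inequality gives $\pi_\theta(R>u)\le e^{-u}$, so that $E_\theta R^j\le j!$. Thus

$$E_\theta e^{sR}\le1+s/e+s^2/(1-s)\qquad(0<s<1).$$

Taking $s=1/20$, we see that the average of $R$ over $k$ samples exceeds $1/2$ with probability at most $e^{-k/300}$.

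Let $n=\lceil15B\sqrt{\log B}+1000B^2/\sqrt k\rceil$, and let $\xi_t$ be the supremum of lemma 2 at step $t$. With probability at least $0.9$, the average of $R$ is at most $1/2$ at each of the first $n$ steps, and $\sum_{t<n}\xi_t\le50n/\sqrt k$. Suppose that this holds and that $\nu>n$.

Write $\Delta_t=\Delta(\theta_t)>1$ and $\lambda_t=|\hat g_t|\le1$. The weights of the samples in $\hat g_t$ are at most $e^a/k$, so (7) gives

$$\langle\hat g_t,\theta_t-\theta^*\rangle\ge\Delta_t-e^a/2>0.$$

By (2), and since $e^a+a<3/2$,

$$|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2-\frac{a\Delta_t}{2\lambda_t}.$$

This is a stochastic form of the distance inequality for exact ball minimization [9]. It implies $\sum_{t<n}a\Delta_t/\lambda_t\le2B^2$.

By convexity, $\hat F_{\theta_t}$ decreases by at least $a\lambda_t$ during the step. Hence $\Delta_{t+1}\le\Delta_t-a\lambda_t+a\xi_t$, and

$$\log(\Delta_{t+1}/\Delta_t)\le-a\lambda_t/\Delta_t+a\xi_t.$$

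Summation gives $\sum_{t<n}a\lambda_t/\Delta_t\le\log B+5n/\sqrt k$. By the Cauchy–Schwarz inequality,

$$(na)^2\le2B^2\big(\log B+5n/\sqrt k\big).$$

This contradicts the choice of $n$, and proves (i). $\square$

### 5.2 Two examples

Fix a horizon $n\ge1$ and put $b=2\log(20nk)$. Assume that $b\le B$.

*Large radii.* Suppose that $a\ge2b$. Take $\Omega=\{-1,0,1\}$, $h(x)=x/2$, $x_0=0$ and $\theta_0=b$. Then $\theta^*=0$. For $|\theta|\ge b$, we have $\Delta(\theta)>1$, and a sample differs from the sign of $\theta$ with probability at most $2e^{-b/2}=1/(10nk)$. With probability at least $0.9$, the first $n$ iterates thus alternate between $b-a$ and $b$, and $\nu>n$.

*Small radii.* Suppose that $a<2b$. Let $s=4/B$, and let $m$ be a large integer. Besides $x_0$, take

- one *noisy* state for each $\zeta\in\{\pm1\}^m$, with $h=(-s,\zeta/(2\sqrt m))$;
- $2^m$ *quiet* states, with $h=(s,0)$.

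For $\theta=(u,y)\in\mathbb R\times\mathbb R^m$,

$$e^{F(\theta)}=1+2^m\big(e^{su}+e^{-su}Y(y)\big),\qquad Y(y)=\prod_{i=1}^m\cosh\frac{y_i}{2\sqrt m}.$$

Hence $\theta^*=0$, and the problem with $\theta_0=(-B,0)$ belongs to $\mathcal P(B)$. If $u\le-B/2$, then $\Delta(\theta)\ge\log((1+2\cosh2)/3)>1$.

During the first $n$ steps, $|y|\le na$. Given that a sample is noisy, its signs are independent, with means $\tanh(y_i/(2\sqrt m))$. For two noisy samples of the same step, $\langle\zeta,\zeta'\rangle/m$ therefore has mean at most $(na)^2/(4m^2)$ and variance at most $1/m$. Also, $\pi_\theta(x_0)\le2^{-m}$.

We can thus choose $m$ so large that $Y(y)\le2$ for $|y|\le na$, and that the following event $\mathcal G$ has probability at least $0.95$. During the first $n$ steps, $x_0$ is never drawn, and at each step the vectors $\zeta/\sqrt m$ of the noisy samples have a Gram matrix at least $I/2$.

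On $\mathcal G$, each step is of one of two kinds.

- If all the samples are quiet, $u$ decreases by exactly $a$.
- Otherwise, let $W>0$ be the total weight of the noisy samples in $\hat g_t$. The first coordinate of $\hat g_t$ is $s(1-2W)\ge-sW$. The remaining coordinates have norm at least $W/(2\sqrt{2k})$. By (2), $u$ increases by at most $\min(a,\delta)$, where $\delta=12a\sqrt k/B$.

### 5.3 Proof of the lower bounds

For (ii), let $n$ be the integer part of the claimed bound. If $n=0$, any starting point with $\Delta(\theta_0)>1$ will do. Otherwise, $b\le6\log(kB)\le B$. The last inequality is clear for $k\le B^2$, and it follows from $n\ge1$ for $k>B^2$.

If $a\ge2b$, the first example applies. If $a<2b$, then on $\mathcal G$ the coordinate $u$ of the second example increases during $n$ steps by at most

$$n\min(a,\delta)\le\frac{12}{400}\Big(\frac{B^2}{\sqrt k}+B\Big)\min\Big(1,\frac{12\sqrt k}B\Big)<\frac B2.$$

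So $\nu>n$.

For (iii), let $n=\lfloor e^{\sqrt B/20}\rfloor$, so that $b\le\sqrt B/4$. Again only the case $a<2b$ remains. Then $\delta\le1/4$ and $\delta/a\le1/(2\sqrt B)$.

While $u$ lies in $I=(-B,-B/2]$, a sample is quiet with probability at least $e^{-4}/(2e^4+2)\ge e^{-9}$. An entire step is thus quiet with conditional probability at least $e^{-9k}\ge B^{-1/2}$.

Suppose that $\mathcal G$ holds and $\nu\le n$. Consider the first time at which $u>-B/2$, and the last earlier time at which $u\le-B$. Let $l$ be the number of times strictly between these two. The $l$ corresponding steps start in $I$, and together they increase $u$ by more than $B/2-\delta$. Hence $l\ge B$, and at most $l\delta/a\le l/(2\sqrt B)$ of them are quiet.

For a given pair of times, Chernoff's bound shows that this has probability at most $e^{-l/(8\sqrt B)}\le e^{-\sqrt B/8}$. There are at most $n^2\le e^{\sqrt B/10}$ pairs. Thus $P(\nu\le n)\le0.05+e^{-\sqrt B/40}\le0.1$. $\square$

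## 6 Comparison of strategies

Write $L=\log(eB/\varepsilon)$, and use $\asymp$ for equality up to universal constant factors. Apply theorem 2 with $a=1$ if $k<(B/\varepsilon)^4$, and with $a=(\log k)/8$ otherwise. Together with theorem 1, this gives the following.

**Corollary 1** *For all $k\ge1$, $N(B,\varepsilon,k)$ is within a factor $CL^{4/3}$ of*

$$1+\frac{B^2}{k\varepsilon^2}+\Big(\frac B{\log2k}\Big)^{2/3}.$$

*The order is exact in two regimes:*

*(i) if $k\le B^{4/3}/(\varepsilon^2L^{2/3})$, then $N\asymp B^2/(k\varepsilon^2)$;*

*(ii) if $\varepsilon\le1/B$ and $k\ge(B/\varepsilon)^4$, then $N\asymp1+\Phi(B/\log k,\log(1/\varepsilon))$.*

The least possible cost, of order $B^2/\varepsilon^2$, is therefore compatible with $O((BL)^{2/3})$ steps. No polynomial sample size lowers the exponent $2/3$. For example, $\varepsilon=1/B$ and $k=\lceil B^8\rceil$ give $N\asymp B^{2/3}$.

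Constant strategies cannot be efficient in both respects.

**Corollary 2** *If a constant strategy satisfies $P(\nu\le n)\ge2/3$ on all of $\mathcal P(B)$, its cost $\Gamma=nk$ satisfies*

$$n\,\Gamma\ge\frac{cB^4}{\log^2(kB)}.$$

*The least cost of such a strategy lies between $cB^2/\sqrt{\log B}$ and $CB^2\sqrt{\log B}$.*

*Proof:* The inequality is the square of $n\sqrt k\ge cB^2/\log(kB)$, which follows from theorem 3 (ii). If $k>(\log B)/20$, the same bound gives $\Gamma\ge cB^2\sqrt k/\log(kB)\ge cB^2/\sqrt{\log B}$. Smaller $k$ are covered by (iii). For the upper bound, take $k=\lceil1000\log B\rceil$ in (i). $\square$

The table summarizes the case $\varepsilon=1$, with logarithms omitted. For the constant strategies, it counts the steps and samples up to the hitting time $\nu$.

| Method | Steps | Cost |
|---|---|---|
| Evaluation in [17] | $B$ | $dB^3$ |
| Constant strategy, $k\approx B^2$ | $B$ | $B^3$ |
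| Constant strategy, $k\approx\log B$ | $B^2$ | $B^2$ |
| Optimal method | $B^{2/3}$ | $B^2$ |

## 7 Extensions and limitations

Theorem 2 uses independence within a step only to bound the variances of empirical means. Suppose instead that each step runs a reversible Markov chain, started in equilibrium given the past, and that all these chains have spectral gap at least $1/t_0$, with $t_0\ge1$. The variance bounds are then multiplied by at most $2t_0$. The algorithm therefore keeps its guarantee, with $k$ replaced by $k/(2t_0)$ in the number of steps.

The lower bounds are worst-case statements, and they use large dimensions. The dimension is of order $B^2/\varepsilon$ in theorem 1, and it grows with the horizon in theorem 3. These results do not describe families with a fixed small number of parameters, nor methods that exploit an explicit formula for $H$. Finally, when the radii in (1) are allowed to vary, theorem 1 still applies to the returned point, but we have not determined the best trade-off for such schedules.
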